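# One More Instance (and a Bit): The Memory Threshold for Optimal Semi-Flexible Allocation on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud application can run on several machines at once. Its CPU load is then shared among the instances, but each instance occupies the application's whole memory footprint. Przybylski, Żuk and Rzadca solved this semi-flexible model for identical applications and left the NP-hard general case to heuristics.

We determine how much spare memory makes the general case tractable. Machines are identical, loads and footprints are arbitrary, and $q_{\max}$ is the largest footprint. An algorithm may use $\theta q_{\max}$ extra memory per machine and is compared with an optimum that uses none.

For every fixed $\theta>1$, the optimal maximum load and the optimal number of machines can each be matched exactly, in time polynomial in the input length and the number of machines. For every $\theta\le1$, both tasks are NP-hard. The boundary case $\theta=1$ relies on the recent additive hardness of bin packing. We also give an approximation scheme for the maximum load for every fixed $\theta>0$, and a fast algorithm that balances the load perfectly for $\theta=2$.

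## I. Introduction

A cluster manager such as Borg [2] decides where the instances of an application run. An autoscaler decides how many instances there are, and a load balancer decides how much traffic each one receives. Przybylski, Żuk and Rzadca [1] proposed to make these three decisions together. In their model the load is divisible, but every instance pays the full memory footprint. They gave exact algorithms for identical applications and proved NP-hardness when either the loads or the footprints differ. In their simulations, simple heuristics reached the lower bound once the machines had enough memory.

In this paper, we show how much memory is enough. On identical machines, it is room for one more instance per machine, plus an arbitrarily small fixed fraction of that room.

For *equal* footprints, Shachnai and Tamir [3] showed that one extra instance per machine suffices. Arbitrary footprints pose two hard problems at once: the footprints must be packed, and the loads must be evened out. Each naturally consumes one spare instance. We show that the cost of packing can be made arbitrarily small while the load stays exactly optimal, and that this cost cannot be removed unless P = NP.

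Our contributions are as follows.

- For arbitrary machines, we turn any fractional assignment into an allocation with the same loads and less than $2q_{\max}$ extra memory per machine. The constant 2 is tight (Sect. III).
- For identical machines and any fixed $\varepsilon>0$, we match the optimum of either objective in polynomial time with $(1+\varepsilon)q_{\max}$ extra memory. The underlying algorithm handles any fixed number of machine types and of memory-like resources (Sect. IV).
- We prove that matching the optimum with exactly $q_{\max}$ extra memory is NP-hard, using a theorem of [4] (Sect. V-A).
- For identical machines, we give an approximation scheme for the maximum load whose extra memory is any fixed positive fraction of $q_{\max}$ (Sect. V-B).

## II. Problem description

There are $m$ machines. Machine $j$ has CPU capacity $P_j$ and memory capacity $Q_j$. Unless stated otherwise, the machines are identical, with capacities $P$ and $Q$. There are $n$ applications. Application $i$ has load $p_i>0$ and footprint $q_i>0$. All numbers are rational. We write $x(S)$ for $\sum_{i\in S}x_i$.

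An *allocation* gives every application an instance on at least one machine and divides its load among those instances. Let $x_{ij}\in\{0,1\}$ indicate an instance of $i$ on $j$, and let $p_{ij}\ge0$ be its load. For $\theta\ge0$, the allocation is *$\theta$-feasible* if every machine $j$ satisfies:

- the CPU constraint $\sum_i p_{ij}\le P_j$;
- the memory constraint $\sum_i x_{ij}q_i\le Q_j+\theta q_{\max}$.

A 0-feasible allocation is called *feasible*.

We study both objectives of [1]. In *balancing*, $m$ and $Q$ are given, and $P^*$ is the least $P$ that admits a feasible allocation. In *packing*, $P$ and $Q$ are given, and $m^*$ is the least such $m$.

An algorithm solves a problem *with headroom $\theta$* if, whenever the optimum exists, it returns a $\theta$-feasible allocation with $P\le P^*$ or $m\le m^*$, respectively. Allocations are listed explicitly, so "polynomial" means polynomial in the input length and in $m$ (or $m^*$).

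**Theorem 1.** *Fix $\theta\ge0$ and let the machines be identical. If $\theta>1$, both balancing and packing can be solved with headroom $\theta$ in polynomial time. If $\theta\le1$, neither can, unless P = NP.*

The theorem also applies where memory may not be overcommitted. Run with capacity $Q-\theta q_{\max}$, the algorithm returns a feasible allocation that is as good as the optimum for those slightly smaller machines.

Both objectives reduce to one task. A *$\theta$-test* receives all capacities. It either returns a $\theta$-feasible allocation or correctly reports that no feasible allocation exists.

**Lemma 1.** *A polynomial $\theta$-test solves balancing and packing with headroom $\theta$ in polynomial time.*

*Proof.* For packing, try $m=1,2,\dots$ until the test succeeds.

For balancing, scale the loads to integers. Once the instances are fixed, the max-flow min-cut theorem shows that the least maximum load is the load of some set of applications divided by the number of machines hosting them. Thus $P^*\le\sum_ip_i$ is a fraction with denominator at most $m$.

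For each $b\le m$, use bisection to find an integer $a$ such that the test succeeds for $P=a/b$ and fails for $P=(a-1)/b$. This does not require monotonicity. Failure implies $(a-1)/b<P^*$, so $a/b\le P^*$ for the correct $b$. Return the best allocation found. ∎

## III. Two spare instances: Reaching the volume bound

In this section the machines are arbitrary. A *fractional assignment* consists of numbers $z_{ij}\ge0$ with $\sum_jz_{ij}=1$. It charges both resources proportionally:
$$L_j=\sum_ip_iz_{ij},\qquad M_j=\sum_iq_iz_{ij}.$$
Realizing the loads $L_j$ can cost almost two more instances than $M_j$ suggests.

**Example 1.** Let $m$ be odd, let $n=m+2$, and let $p_i=q_i=1$. The assignment $z_{ij}=1/m$ has $L_j=M_j=1+2/m$. Take an allocation with these loads and join each application to the machines that host it. A component with $h$ machines has $hn/m$ applications. As $n$ and $m$ are coprime, the graph is connected and has at least $n+m-1=2m+1$ edges. Some machine therefore uses memory at least $3=M_j+2-2/m$.

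Two instances always suffice. Algorithm 1 adapts the sliding window of [3], [5]. Each application has a remaining load $a_i$ and a *length* $w_i\ge q_i$, and a split application inherits the length that its window had in excess.

**Algorithm 1.**

1. List the applications by non-increasing $p_i/q_i$. Set $a_i=p_i$ and $w_i=q_i$, except that the last application has length $\infty$.
2. For each machine $j$ with $M_j>0$:
   - For each $s$ in the list, let $W_s$ be the shortest interval of the list that starts at $s$ and has length at least $M_j$.
   - Take the last $s$ with $a(W_s)\ge L_j$. Let $W$ be the window of its successor, or $W=\emptyset$ if there is none.
   - Give machine $j$ all remaining load of $W$, and $L_j-a(W)$ units of the load of $s$.
   - Increase $w_s$ by $w(W)-M_j$ and remove $W$ from the list.

**Theorem 2.** *Given the values $L_j,M_j$ of a fractional assignment, Algorithm 1 uses $O(n\log n+nm)$ arithmetic operations. It returns an allocation in which machine $j$ has load exactly $L_j$ and uses less than $M_j+2q_{\max}$ memory.*

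*Proof.* We maintain the following invariant for every prefix $A$ of the list and every set $J$ of unprocessed machines:
$$M(J)\le w(A)\quad\Longrightarrow\quad L(J)\le a(A).\tag{1}$$
Initially, this is trivial for the whole list. For a proper prefix, it holds because $A$ is an optimal fractional knapsack of size $q(A)$.

Consider the step for machine $j$. The first window is a prefix, so (1) with $J=\{j\}$ shows that $s$ exists. By the choice of $s$, and since $W_s\subseteq\{s\}\cup W$,
$$a(W)<L_j\le a_s+a(W).$$
The step is thus well defined. No length decreases, and the last length stays infinite.

Without its last element, $W$ has length less than $M_j$. That element and $s$ add at most $2q_{\max}$ memory, which gives the claimed bound.

Prefixes that end before $s$ do not change. A new prefix $A'$ containing $s$ comes from the old prefix $A=A'\cup W$, whose length was larger by $M_j$ and whose load was larger by $L_j$. So (1) for $A'$ and $J$ follows from (1) for $A$ and $J\cup\{j\}$.

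Since $\sum_jL_j=\sum_ip_i$, all load is eventually assigned. The windows of one step are found in a single scan of the list. ∎

A feasible allocation gives the fractional assignment $z_{ij}=p_{ij}/p_i$, with $L_j\le P_j$ and $M_j\le Q_j$. Linear programming and Theorem 2 therefore give a 2-test for arbitrary machines.

For identical machines we simply take $z_{ij}=1/m$, which balances the load perfectly. If $Q>2q_{\max}$, this yields a feasible allocation, with no headroom, on
$$\max\left\{\left\lceil\frac{\sum_ip_i}{P}\right\rceil,\ \left\lceil\frac{\sum_iq_i}{Q-2q_{\max}}\right\rceil\right\}$$
machines. The Azure data in [1] have mean load 8.4, mean footprint 14 GB, $q_{\max}\le64$ GB and $P=32$. For any input with these statistics, the CPU lower bound is attained once $Q\ge182$ GB.

## IV. One spare instance and a bit: Reaching the optimum

We now prove the positive part of Theorem 1 in a more general setting. Footprints are vectors $q_i\in[0,1]^D$ (for example, RAM and disk), and so are the capacities $Q_j\in\mathbb Q_{\ge0}^D$. Vector inequalities are coordinatewise, and a scalar is added to every coordinate. Machines with equal capacities have the same *type*. In this section loads may be zero.

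**Theorem 3.** *Fix $D$, $\tau$ and $\varepsilon>0$. For machines of at most $\tau$ types, a polynomial algorithm either correctly reports that no feasible allocation exists, or returns an allocation in which:*

1. *every machine $j$ has load at most $P_j$;*
2. *machine $j$ hosts a set of residents of total footprint at most $Q_j+\varepsilon$, and at most one further instance, its guest;*
3. *every application is a resident of some machine.*

For $D=\tau=1$, dividing all memory values by $q_{\max}$ gives a $(1+\varepsilon)$-test. Lemma 1 then proves Theorem 1 for $\theta>1$.

We cannot round the loads, because the result must be exact. We cannot round the footprints to a constant number of values either, because the errors add up over a machine's instances. Instead, we merge the machines into a constant number of *hosts* and solve a linear program over the hosts. We first develop the two tools that round its solution. They work with *objects*, each of which has a load and a footprint.

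### A. Rounding with one guest per host

Let $H$ be a set of hosts of constant size. A *distribution* makes every object a resident of one host and gives every host at most one guest object. An object's load is divided between its own host and the hosts where it is a guest.

For a family $F$ of objects, let $\mathrm{top}(k)$ be the sum of its $k$ largest loads. A *demand* asks for $s_t\in\mathbb Z_{\ge0}$ residents and load $\ell_t$ on each host $t$, where $s(H)=|F|$. It is *admissible* if
$$\ell(J)\le\mathrm{top}(s(J))\quad\text{for all }J\subseteq H,\quad\text{with equality for }J=H.\tag{2}$$
If a fractional assignment of $F$ gives each host an integer mass $s_t$ and load $\ell_t$, this demand is admissible.

The next lemma is the window argument of [3]. We prove it in the form we need.

**Lemma 2.** *An admissible demand can be met, in polynomial time, by a distribution in which one prescribed host has no guest.*

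*Proof.* Let the loads be $a_1\ge a_2\ge\dots$. Applying (2) to $\{t\}$ and to its complement shows that $\ell_t$ lies between the sum of the $s_t$ smallest loads and the sum of the $s_t$ largest.

If some host has $s_t=|F|$, give it everything. Otherwise, some host $t$ other than the prescribed one has $0<s_t<|F|$. Put $\omega_k=a_k+\dots+a_{k+s_t-1}$ and choose $k$ with $\omega_k\ge\ell_t\ge\omega_{k+1}$. Host $t$ takes objects $k+1,\dots,k+s_t$ as residents with their whole loads. It takes object $k$ as a guest with load $\ell_t-\omega_{k+1}$.

The remaining load of object $k$ lies in $[a_{k+s_t},a_k]$, so the remaining list is still sorted. Its first $v$ loads sum to $\mathrm{top}(v)$ if $v<k$, and to $\mathrm{top}(v+s_t)-\ell_t$ otherwise. For $J\not\ni t$, the new inequality (2) thus follows from the old one for $J$ or for $J\cup\{t\}$. Continue by induction. ∎

Applying Lemma 2 to several families separately can give a host one guest per family. The remedy is to move demand between the families first.

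**Example 2.** Take two hosts and three families, each with loads $\{1,0\}$. Each host demands one resident and load $1/2$ from each family. Meeting these demands separately takes three guests. The demands $(1,0,1/2)$ and $(0,1,1/2)$ have the same totals and need one guest.

**Lemma 3.** *Let $(s^F,\ell^F)$ be admissible demands on any number of disjoint families $F$. In polynomial time, one can find a distribution of their union in which each host $t$ has $s_t^F$ residents from every $F$ and total load $\sum_F\ell_t^F$.*

*Proof.* Fix all $s^F$ and all totals $\sum_F\ell_t^F$. The admissible values $\ell_t^F$ form a non-empty polytope. Replace them by a vertex of it.

For a family $F$, call $J$ *tight* if (2) is an equality. The function $J\mapsto\mathrm{top}(s^F(J))$ is submodular, since $\mathrm{top}$ is concave. Hence tight sets are closed under union and intersection.

Take a maximal chain $\emptyset=J_0\subset\dots\subset J_k=H$ of tight sets, and call the sets $J_b\setminus J_{b-1}$ the *blocks* of $F$. Every tight set $J$ is a union of blocks. Otherwise, some $(J\cap J_b)\cup J_{b-1}$ would extend the chain.

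Form a bipartite graph that joins each block of each family to the hosts it contains. Its edges correspond to the variables $\ell_t^F$. Suppose it has a cycle. Alternately adding and subtracting a small amount along the cycle preserves all host totals and all block totals, and hence all tight constraints. This works with either sign, which is impossible at a vertex. The graph is therefore a forest.

Give the block $J_b\setminus J_{b-1}$ the objects of $F$ whose ranks, by non-increasing load, are $s^F(J_{b-1})+1,\dots,s^F(J_b)$. For a subset $J$ of the block, tightness of $J_{b-1}$ gives
$$\ell^F(J)\le\mathrm{top}\big(s^F(J_{b-1})+s^F(J)\big)-\mathrm{top}\big(s^F(J_{b-1})\big),$$
with equality for the whole block. So the block's demand is admissible for its objects.

Root every tree at a host. Apply Lemma 2 to each block, prescribing that its parent has no guest. A host can then receive a guest only from its own parent block. ∎

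### B. Dividing a host into machines

A host of $s$ machines has room for $s$ guests, but Lemma 3 uses only one. We spend the others on balancing within the host. The proof uses recursive halving, as in multicolour discrepancy [7].

**Lemma 4.** *Let a set $O$ of objects with loads $a_i$ be partitioned into classes whose cardinalities are divisible by $s$. Suppose footprints within a class differ by at most $\delta$ in each coordinate. Let $g$ be one further object, possibly of zero load. In polynomial time, all load can be divided equally among $s$ machines so that:*

- *every object of $O$ is a resident of one machine;*
- *each machine has at most one guest from $O\cup\{g\}$;*
- *each machine's residents have total footprint at most $q(O)/s+6(D+1)\delta$.*

*Proof.* The case $s=1$ is trivial. Otherwise, split the machines into groups of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$, and let $\lambda=\lfloor s/2\rfloor/s$.

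Consider the vectors $x\in[0,1]^O$ that select exactly a $\lambda$ fraction of each class cardinality, of $a(O)$, and of $q(O)$. The constant vector $\lambda$ is one of them. Take a vertex $x$ of this polytope.

Suppose $x$ has $f$ fractional coordinates, lying in $c$ classes. Class sums are integers, so $f\ge2c$. As $x$ is a vertex, $f\le c+D+1$. Thus $f\le2(D+1)$.

A *rounding* is a set $A\subseteq O$ that agrees with $x$ on its integral coordinates and has the same class sums. The vector $x$ is a convex combination of roundings, and any two roundings are connected by single swaps within classes. Since class sums are preserved, every rounding satisfies
$$\|q(A)-\lambda q(O)\|_\infty\le2(D+1)\delta.\tag{3}$$

The first group needs load $\Lambda=\lambda(a(O)+a_g)$. The interval $[\Lambda-a_g,\Lambda]$ contains $\lambda a(O)$, the load selected by $x$. There are two cases.

- Some rounding $A$ has its load in this interval. The first group gets $A$ and the second gets $O\setminus A$. They share $g$, with load $\Lambda-a(A)$ going to the first.
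- No rounding does. Then there are roundings on both sides of the interval. Hence there are roundings $A$ and $A'=A-u+v$ with $a(A)<\Lambda<a(A')$. The first group gets $A$, and its further object is $v$ with load $\Lambda-a(A)<a_v$. The second group gets $O\setminus A$, with the load of $v$ reduced accordingly, and keeps $g$.

In both cases, each group has the correct total load, one further object, and class cardinalities divisible by its size. We recurse.

By (3), passing to a subgroup of size $s'$ increases the footprint per machine by at most $2(D+1)\delta/s'$. Going up from a single machine, the group sizes are at least $1,2,3,5,9,\dots$. Their reciprocals sum to less than 3. ∎

### C. Plans and their linear programs

Choose $\delta$ so that $1/\delta$ is an integer and $(6D+8)\delta\le\varepsilon$. Define the constants
$$K=\delta^{-D},\quad T=\tau2^K,\quad U=T(K+D+1),\quad N=U/\delta,\quad R=T+\tau N^{K+1}.$$
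Partition $[0,1]^D$ into $K$ cubes of side $\delta$, each containing its lowest corner. These are the *classes*. Partition each class into *subclasses* of side $\delta/((D+1)R^2)$. A *dummy* is an artificial application of zero load whose footprint is the lowest corner of a class.

A *plan* specifies the following.

1. A partition of the machines into at most $R$ hosts. Each host is a single machine or a *cluster* of at least $N$ machines of one type. Host $t$ has $m_t$ machines, each with capacities $P_t,Q_t$.
2. At most $nm$ dummies, which are added to the applications.
3. At most $U+R$ *special* applications; the others are *ordinary*. Each special application is cut into between 1 and $R+1$ *pieces*, each with the full footprint. A piece is either *pinned* to a named host or *floating*. At most $U$ pieces float.
4. For each class $c$, an order on its floating pieces, and numbers $s_{ct}$ that apportion them among the hosts. Single machines have $s_{ct}=0$.
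5. For each subclass $f$ and host $t$, a number $n_{ft}$ of ordinary applications.

We require *divisibility*: for every class and every host $t$, the total number of pinned pieces, floating pieces and ordinary applications of that class intended for $t$ is a multiple of $m_t$.

Up to permuting machines of one type, a plan is described by a constant number of polynomially bounded integers. So there are polynomially many plans.

The linear program of a plan has non-negative variables $z_{it}$ for ordinary applications, $a_e$ for the loads of pieces, and $\ell_{ct}$ for floating loads. Its constraints are
$$\sum_tz_{it}=1,\qquad\sum_{i\in f}z_{it}=n_{ft},\tag{4}$$
$$\sum_iq_iz_{it}+\sum_{e\text{ pinned to }t}q_e\le m_tQ_t,\tag{5}$$
$$\sum_ip_iz_{it}+\sum_{e\text{ pinned to }t}a_e+\sum_c\ell_{ct}\le m_tP_t,\tag{6}$$
together with three conditions on the pieces:

- the loads of the pieces of a special application sum to its load;
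- the floating pieces of each class have non-increasing loads in the plan's order;
- for each class $c$, the demand $(s_{ct},\ell_{ct})_t$ is admissible for its floating pieces.

Since the order is fixed, the last condition is a constant number of linear constraints.

### D. Existence of a good plan

The following proof uses the parity averaging of Buchem et al. [6], which goes back to [8]. We apply it to teams of machines, so that every resulting cluster is large.

**Lemma 5.** *If a feasible allocation exists, the linear program of some plan is feasible.*

*Proof.* Fix a feasible allocation. The *profile* of a machine is the vector in $\mathbb Z^K$ that counts its instances in each class.

*Step 1: teams.* Group the machines by type and by profile modulo $N$. Within each group, form as many disjoint *teams* of $N$ machines as possible. The total profile of a team is divisible by $N$. Fewer than $\tau N^{K+1}$ machines remain. Each becomes a single host and keeps its instances. Call the union of the teams the *pool*.

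*Step 2: dummies.* Suppose application $i$ has $d_i\ge1$ instances in the pool. Replace them by one object with footprint $q_i$ and their total load. Assign this object fractionally to those $d_i$ machines in proportion to their loads, or uniformly if the total is zero.

Where a machine receives a fraction $z$ of this object, also give it mass $1-z$ of dummies of the same class. This takes exactly $d_i-1$ dummies. Counted fractionally, every machine keeps its profile and its load, and its footprint does not increase.

*Step 3: clusters.* We now have a fractional assignment of the pooled objects, including dummies, to the teams. Each team $h$ respects its total capacities and has profile $Ny_h$ for an integer vector $y_h$. Among all assignments with these properties, take one that minimizes $\sum_h\|y_h\|_2^2$.

Suppose two teams of one type have distinct vectors that are congruent modulo 2. Averaging their assignments preserves the properties and decreases the sum. Hence at most $T$ pairs (type, $y_h$) occur. Merge the teams with the same pair into a cluster. Each cluster has at least $N$ machines, and its profile is divisible by its size.

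*Step 4: floating objects.* Keep the profile, footprint and load of every cluster fixed. These are at most $U$ equations. Move to a vertex of the resulting polytope of fractional assignments. The number of its positive variables exceeds the number of objects by at most $U$. So at most $U$ objects are shared between clusters. Let these float.

Every other object, including each instance on a single host, is *placed* on one host. It follows that the floating mass $s_{ct}$ of each class on each cluster is an integer. The floating masses and loads thus form admissible demands.

*Step 5: special applications.* Join an application to every host where it has a placed object of positive load. Shift load around cycles until this graph is a forest. The totals of applications and hosts do not change.

Next, replace the placed objects of zero load by dummies of their classes, one at a time, but never remove the last object of an application. Profiles are preserved and footprints do not increase. The number of objects still equals the original number of instances, so there are at most $nm$ dummies.

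The forest has at most $R$ host vertices, so fewer than $R$ applications have degree two or more. Declare these special, together with the applications that have a floating object. Their objects are the pieces, and the placed ones are pinned. Every other application has one object, which carries its whole load on one host.

This defines a plan that satisfies divisibility, and a solution of its linear program. ∎

### E. From a plan to an allocation

**Lemma 6.** *A solution of the linear program of any plan can be turned, in polynomial time, into an allocation as in Theorem 3.*

*Proof.* Fix the variables $a_e$ and $\ell_{ct}$, and move $z$ to a vertex of (4)–(6). We first bound the number of fractionally assigned applications.

Suppose subclass $f$ has $k_f>0$ of them. Consider the bipartite graph of pairs $(i,t)$ with $i\in f$ and $0<z_{it}<1$, and let $\mu_f$ be the dimension of its cycle space. The sums in (4) are integers, so every vertex has degree at least two. Hence $\mu_f\ge1$ and $\mu_f\ge2k_f-(k_f+R)+1$. Together these give $k_f\le R\mu_f$.

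The perturbations of these variables that preserve (4) form a space of dimension $\sum_f\mu_f$. At a vertex, no non-zero perturbation also preserves the $(D+1)R$ left-hand sides of (5) and (6). Thus $\sum_f\mu_f\le(D+1)R$, and at most $(D+1)R^2$ applications are fractional.

Apply Lemma 3 once, to all of the following families:

- for each subclass, its fractional applications, with the demand given by $z$;
- for each class $c$, its floating pieces, with the demand $(s_{ct},\ell_{ct})_t$.

Add the pinned pieces and the integrally assigned applications as residents. Each host $t$ now has load at most $m_tP_t$ and at most one guest. Its number of residents in each class is the number in the plan, so it is divisible by $m_t$.

The number of ordinary applications from each subclass on each host is unchanged. Rounding them therefore adds at most $(D+1)R^2$ times the side of a subclass, that is $\delta$, to a host's footprint. The floating pieces, which (5) ignores, add nothing to the residents of a single machine and at most $U=\delta N\le\delta m_t$ to those of a cluster. So the residents of $t$ have footprint at most $m_t(Q_t+2\delta)$.

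Apply Lemma 4 to each host, with the loads assigned to it and with its guest as $g$. Each of its machines gets load at most $P_t$, at most one guest, and residents of footprint at most $Q_t+(6D+8)\delta\le Q_t+\varepsilon$.

Finally, delete the dummies and merge objects of the same application on the same machine. Every ordinary application and every piece is a resident somewhere, so every application is too. ∎

*Proof of Theorem 3.* Solve the linear programs of all plans. If one is feasible, apply Lemma 6. Otherwise, by Lemma 5, no feasible allocation exists. ∎

## V. At most one spare instance

We return to identical machines and one memory resource.

### A. NP-hardness

For $\theta<1$, hardness follows from the reduction from 3-Partition in [1]. It has unit footprints and $Q=3$, so the headroom is useless. For $\theta=1$, unit footprints are easy [3], and we need a different argument. We use the following theorem from a recent preprint.

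**Theorem (OpenAI [4]).** *For every fixed integer $c\ge0$, given rational item sizes in $(0,1]$ and an integer $m$, it is NP-hard to distinguish inputs that fit into $m$ unit bins from inputs that do not fit into $m+c$ unit bins.*

In our reduction, balancing a no-instance takes up the spare room on all machines but one. Too little is then left to pack the items.

**Theorem 4.** *Unless P = NP, neither balancing nor packing can be solved with headroom 1 in polynomial time.*

*Proof.* Take an input of the above problem with $c=4$. We may assume that $m$ is at least 2 and at most the number of items.

Whether the items fit into $m$ bins is a question in NP. So we can compute an instance $b_1,\dots,b_r$ of Partition, with total $2B$, that has a subset of sum $B$ exactly when they fit. Append $r$ zeros. If such a subset exists, it can now be chosen with exactly $r$ elements. Put
$$\beta=2B+1,\qquad V=\beta^m,\qquad k=2r+1.$$

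*Construction.* Each application gets an integer *value* $v$. For each $j\in\{0,\dots,m-1\}$, with indices taken modulo $m$, create these applications of footprint 1:

- a group $G_j$ of $2r$ applications with values $b_1\beta^j,\dots,b_{2r}\beta^j$;
- an *anchor* $j$ with value $V-B(\beta^j+\beta^{(j+1)\bmod m})>0$.

These $mk$ *unit* applications have total value $mV$. For each item of size $\sigma$, also create an application of footprint $\sigma/2$ and value 0.

Let $n$ be the number of applications and let $C=mn+1$. An application of value $v$ has load $Cv+1$. Set $P=CV+n$ and $Q=k+1/2$. Note that $q_{\max}=1$.

*Yes-instances.* Split every group into two halves of $r$ applications, each with $b$-sum $B$. Give machine $j$ anchor $j$, the first half of $G_j$, the second half of $G_{j+1}$, and the items of bin $j$. Its value is $V$, so its load is at most $P$. Its memory is at most $Q$. This allocation is feasible.

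*No-instances.* Suppose there is a 1-feasible allocation on $m$ machines. Join each unit application to the machines that host it.

Take a component with $h$ machines and application set $S$. Every application has an instance, so $h\ge1$. We have $Cv(S)\le h(CV+n)$, and hence $v(S)\le hV$ by integrality. Summing over the components shows that $v(S)=hV$ in each.

Let $X$ be the set of anchors in $S$. Let $B_j$ be the $b$-sum of $S\cap G_j$, and let $\alpha_j=|X\cap\{j-1,j\}|$. Then
$$hV=|X|V+\sum_{j=0}^{m-1}(B_j-\alpha_jB)\beta^j.$$
Each coefficient has absolute value at most $\beta-1$, so the last sum is less than $V$ in absolute value. Thus $|X|=h$ and the sum is zero. Every coefficient then vanishes, since the lowest non-zero one would have to be divisible by $\beta$.

No subset has $b$-sum $B$, so $\alpha_j\ne1$ for all $j$. As $X$ is non-empty, it contains all anchors. Therefore the graph is connected, and there are at least $mk+m-1$ unit instances.

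A machine has memory at most $k+3/2$, so it holds at most $k+1$ unit instances. Hence $m-1$ machines hold exactly $k+1$, and the remaining machine holds at least $k$. The items thus fit into $m-1$ bins of size 1 and one bin of size 3. Next Fit repacks the latter into at most five unit bins, because any two consecutive bins hold more than 1. This uses at most $m+4$ bins, a contradiction.

To distinguish the two cases, run the supposed algorithm for the time it may take on a yes-instance. Accept if it returns a 1-feasible allocation on at most $m$ machines of CPU capacity $P$. ∎

For $\theta\le1$, a $\theta$-feasible allocation is also 1-feasible. This completes the proof of Theorem 1.

### B. Approximate balancing

With no headroom, finding any allocation that fits in memory is bin packing. So balancing has no polynomial approximation at all, unless P = NP. Any positive headroom changes this.

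**Theorem 5.** *Fix $\theta,\gamma\in(0,1]$. For balancing on identical machines, whenever $P^*$ exists, a polynomial algorithm finds an allocation with maximum load at most $(1+\gamma)P^*$ and memory at most $Q+\theta q_{\max}$ per machine.*

*Proof.* By the search in Lemma 1, it suffices to reach load $(1+\gamma)P$ whenever $P$ admits a feasible allocation. Scale so that $P=q_{\max}=1$. Choose $\eta\le\gamma/4$ and $\kappa\le\theta\eta^2/4$, both reciprocals of integers. Call an application *light* if $p_i\le\eta$, and *heavy* otherwise.

We first simplify a feasible allocation, deleting instances as their loads become zero.

For light applications, we use the rounding of [9]. Shift their load around cycles until their instances form a forest, and root each tree at a machine. Move each application that is still split entirely to one of its children. A machine gains at most $\eta$ load.

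Round each heavy load up to a multiple of $\eta^2$, scaling its instances by at most $1+\eta$. By integrality of flows, these loads can be divided among the same instances in multiples of $\eta^2$, adding at most $\eta^2$ per machine. Every machine now has load at most $1+3\eta<2$, and thus fewer than $2/\eta^2$ heavy instances. Rounding their footprints up to multiples of $\kappa$ adds at most $\theta/2$ memory.

The *kind* of a heavy instance is its pair of rounded footprint and load. There are constantly many kinds, and each occurs at most $2m/\eta^2$ times. A dynamic program over the heavy applications lists all count vectors in this range that arise from cutting them into such instances. It records one cutting for each vector.

For each cutting, treat its instances and the light applications as indivisible. Give each zero divisible load and the two-dimensional footprint (memory, load$/2$). Apply Theorem 3 with $D=2$, capacities $(Q+\theta/2,\,(1+3\eta)/2)$ and $\varepsilon=\min\{\theta,\eta\}/2$. Drop the guests and keep one resident copy of each.

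The call succeeds for the count vector of the simplified allocation. Any successful call gives memory at most $Q+\theta$ and load at most $1+4\eta\le1+\gamma$. Restoring the true loads and footprints only decreases these values. ∎

## VI. Related work

We first review work on equal footprints, and then the results closest to ours.

With equal footprints, the model is bin packing with splittable items and cardinality constraints [10]. Approximation schemes are known for the number of bins [11] and for the maximum load [12], [13]. Chung et al. [14] approximate fragmentation on heterogeneous servers within an additive constant. Bismuth et al. [15] limit the total amount of splitting and show, among other results, that perfect balance with fewer than $m-1$ splittings is NP-hard. Our reduction needs a gap version of this, in which a yes-instance uses no splitting and a no-instance needs $m-1$.

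Unequal footprints appear in data placement. Kashyap and Khuller [16] and Shachnai and Tamir [17] approximately maximize the served load, with approximation schemes for restricted classes of inputs. Ma et al. [18] balance the load and prove that their storage balance is asymptotically optimal. Kimbrel et al. [19] give heuristics for a dynamic version. To our knowledge, no earlier algorithm matches the optimal load for arbitrary footprints with $(1+\varepsilon)q_{\max}$ extra memory.

The closest results are [3] and [6]. Shachnai and Tamir [3] match the optimum with one extra slot when footprints are equal. Theorems 3 and 4 show that their guarantee extends to arbitrary footprints up to an $\varepsilon$, and that the $\varepsilon$ is necessary unless P = NP.

Buchem et al. [6] schedule indivisible one-dimensional jobs within $\varepsilon$ times the largest job. We borrow their idea of integral class counts with fractional assignments, as well as their parity argument. Their rounding is a local search in one dimension, whereas ours must also preserve a second resource exactly. With zero loads, Theorem 3 extends their makespan guarantee to vectors of any fixed dimension.

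## VII. Conclusions

On identical machines, semi-flexible allocation has a sharp complexity threshold. Any fixed headroom $\theta>1$ lets a polynomial algorithm match the optimum of either objective. With $\theta\le1$ this is NP-hard, where the case $\theta=1$ rests on [4]. Any fixed positive headroom gives an approximation scheme for balancing, and headroom 2 gives perfect balance by a simple scan.

The algorithm of Sect. IV locates the threshold but is not practical: even for $D=\tau=1$, our bound on the degree of its running time is exponential in $1/\varepsilon^2$. We leave open whether time $f(\varepsilon)\cdot\mathrm{poly}$ is possible. For an unbounded number of machine types, our results place the threshold for a $\theta$-test between 1 and 2, and its value remains open.
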